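\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\arras}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}

\title{An Elementary Consistency Proof for Stochastic Newton and
Quasi-Newton Methods for Linear Least-squares Problems}
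\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chung, Chung, Slagel,
and Tenorio that stochastic quasi-Newton iterates converge almost surely to the
least-squares solution. The hypotheses are unchanged, and the same argument
proves their theorem on the stochastic Newton method. We divide the squared
error by an explicit random sequence that decreases to zero, and show by one
application of Markov's inequality that the quotient stays bounded. No
convergence theorem for martingales, quasimartingales, or almost
supermartingales is used or reproved.
\end{abstract}

{\bf Keywords:} stochastic approximation, stochastic quasi-Newton,
least-squares, almost sure convergence, maximal inequality.

\section{Introduction}\label{sec:introduction}

We consider the least-squares (LS) problem
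\[
  \min_{\bfx\in\R^n}\ \|\bfA\bfx-\bfb\|^2,
\]
where $\bfA\in\R^{m\times n}$ has rank $n$, $\bfb\in\R^m$, and $\|\cdot\|$ is
the Euclidean norm or the matrix norm it induces. The solution is
$\widehat\bfx=(\bfA^\top\bfA)^{-1}\bfA^\top\bfb$. For problems too large to
process at once, Chung, Chung, Slagel, and Tenorio \cite{CCST} studied two
iterations whose $k$th step reads only the sketches $\bfW_k^\top\bfA$ and
$\bfW_k^\top\bfb$, with $\bfW_k$ a random matrix. Their main theorem says that
the stochastic quasi-Newton iterates converge almost surely (a.s.) to
$\widehat\bfx$. A companion theorem identifies the limit of the stochastic
Newton iterates, which can be different.

Our contribution is a simpler proof of both theorems. As usual, expanding a
square shows that a suitable squared error $V_k$ satisfies
\begin{equation}\label{eq:drift}
  \Ex(V_k\mid\Fc_k)\le(1-a_k)\,V_{k-1}+c_k\,(1+V_{k-1}).
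\end{equation}
Here $\Fc_k$ is the history before step $k$, the $a_k\ge0$ are random with
$\sum a_k=\infty$ a.s., and the $c_k>0$ are summable constants. The difficulty
is to deduce that $V_k\to0$. We take constants $\rho_k\le1$ that decrease to
zero slowly enough for $\sum c_k/\rho_k$ to converge, and define the
\emph{envelope}
\begin{equation}\label{eq:envelope}
  u_0=1,\qquad u_k=\max\{(1-a_k)\,u_{k-1},\ \rho_k\}.
\end{equation}
It decreases to zero whenever $\sum a_k=\infty$. When \eqref{eq:drift} is
divided by $u_k$, the first entry of the maximum controls the first term and
the second entry controls the second. It follows that $V_k/u_k$ is a.s.\
bounded, and hence that $V_k\to0$.

The proof in \cite{CCST} obtains a limit for the error from the
quasimartingale convergence theorem, sums the descent terms, and identifies the
limit along a subsequence. The shortest alternative we know applies the
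Robbins--Siegmund theorem \cite{RS} to \eqref{eq:drift}. This is the approach
taken for preconditioned stochastic gradient methods in \cite{STVS} and, under
eigenvalue conditions that include the present ones, in \cite{LP}. That theorem
supplies both the existence of $\lim V_k$ and the finiteness of
$\sum a_kV_{k-1}$, so it contains all of the probabilistic difficulty. Its
proof builds a compensated supermartingale and invokes Doob's convergence
theorem, which is usually proved by counting upcrossings. The work closest to
ours in its tools is that of Neri, Pischke, and Powell \cite{NPP}, who replace
Doob's theorem by Ville's maximal inequality \cite{Ville}. They argue in two
stages: a concave function of the error is first shown to have small mean along
a subsequence, and this is then upgraded to a.s.\ convergence. Their
Robbins--Siegmund variant \cite[Theorem~3.4]{NPP} has a deterministic
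coefficient in the descent term, whereas $a_k$ is random. With the envelope,
only a maximal estimate remains. There is no separate proof that a limit
exists, no series of descent terms, and no subsequence.

Several ingredients are borrowed. Our stopping argument is the standard proof
of Ville's inequality, written out in full. The construction of $\rho_k$ goes
back to du~Bois-Reymond and Dini; see \cite[Chapter~3, Exercise~12]{Rudin}.
Rescaling the error before applying the Robbins--Siegmund theorem is a known
way to obtain rates \cite{LY,KV,CM}. Time-uniform bounds for iterative methods
are obtained from Ville's inequality in \cite{ChM} and from recursively defined
envelopes in \cite{BR}. The linear algebra is essentially that of \cite{CCST},
arranged to cover both methods at once. The only part we believe to be new is
the choice \eqref{eq:envelope} and its use in place of a convergence theorem.

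Section~\ref{sec:overview} puts the two methods in a common form. The results
are stated and discussed in Section~\ref{sec:theory}, and
Section~\ref{sec:conclusions} concludes. Section~\ref{sec:appendix} contains
the complete proofs.

\section{Stochastic Newton and quasi-Newton iterations}\label{sec:overview}

Throughout, $\bfW_1,\bfW_2,\dots$ are i.i.d.\ random $m\times\ell$ matrices
with
\[
  \Ex(\bfW_k\bfW_k^\top)=\beta\,\bfI_m\qquad\text{for some }\beta>0,
\]
and $\Fc_k=\sigma(\bfW_i:i<k)$. The step sizes $\alpha_k>0$ and the starting
point $\bfx_0\in\R^n$ are deterministic. Both methods have the form
\begin{equation}\label{eq:iteration}
  \bfx_k=\bfx_{k-1}+\alpha_k\bfs_k,\qquad
  \bfs_k=-\bfB_k\bfH_k(\bfA\bfx_{k-1}-\bfb),\qquad k\ge1.
\end{equation}
The $n\times m$ matrix $\bfH_k$ is a fixed measurable function of $\bfW_k$, so
it is independent of $\Fc_k$. The $n\times n$ matrix $\bfB_k$ is symmetric
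positive definite (SPD) and $\Fc_k$-measurable. In particular, $\bfx_{k-1}$ is
$\Fc_k$-measurable.

\paragraph{Choice of $\{\alpha_k\}$ and $\{\bfB_k\}$.}
The conditions imposed in \cite{CCST} are that, for some constant $B>0$,
\begin{equation}\label{eq:conditions}
  \|\bfB_k\|\le B\ \text{ a.s.\ for all }k,\qquad
  \sum_{k=1}^\infty\alpha_k\lambda_{\min}(\bfB_k)=\infty\ \text{ a.s.},\qquad
  \sum_{k=1}^\infty\alpha_k^2<\infty.
\end{equation}
The smallest eigenvalue $\lambda_{\min}(\bfB_k)$ may tend to zero, and the step
sizes need not be monotone.

\paragraph{Choice of $\{\bfH_k\}$.}
The \emph{stochastic quasi-Newton method} takes
$\bfH_k=\bfA^\top\bfW_k\bfW_k^\top$. The \emph{stochastic Newton method} takes
$\bfH_k=(\bfW_k^\top\bfA)^\dagger\bfW_k^\top$ and $\bfB_k=\bfI_n$, with
$\dagger$ the Moore--Penrose pseudoinverse.

\section{Theoretical results}\label{sec:theory}

We begin with the scalar statement that replaces the quasimartingale
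convergence theorem. It is proved in Section~\ref{sec:proofEnvelope}.
Conditional expectations of non-negative variables are understood to take
values in $[0,\infty]$, so no integrability is presupposed.

\begin{lemma}[Envelope lemma]\label{lem:envelope}
Let $\{\Fc_k\}_{k\ge1}$ be any filtration. For $k\ge1$, let $V_{k-1}$ and $a_k$
be $\Fc_k$-measurable with values in $[0,\infty)$, where $V_0$ is constant, and
let $c_k>0$ be a constant. Suppose that \eqref{eq:drift} holds for all $k\ge1$,
that $\sum a_k=\infty$ a.s., and that $\sum c_k<\infty$. Then $V_k\arras0$.
\end{lemma}

The next two statements are Theorems~3.2 and~3.3 of \cite{CCST}. Both take
place in the setting of Section~\ref{sec:overview}, and their proofs are in
Sections~\ref{sec:proofSQN} and~\ref{sec:proofSN}.

\begin{theorem}[Stochastic quasi-Newton method]\label{thm:SQN}
Take $\bfH_k=\bfA^\top\bfW_k\bfW_k^\top$ in \eqref{eq:iteration}. If
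\eqref{eq:conditions} holds and $\Ex\|\bfW_k\bfW_k^\top\|^2<\infty$, then:
\begin{enumerate}
\item[(i)] $\bfC=\Ex(\bfW_k\bfW_k^\top\bfW_k\bfW_k^\top)$ exists and is SPD.
\item[(ii)] $\|\bfA\bfx_{k-1}-\bfA\widehat\bfx\|^2$ and $\|\bfs_k\|^2$ have
finite mean for every $k$.
\item[(iii)] $\bfx_k\arras\widehat\bfx$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stochastic Newton method]\label{thm:SN}
Take $\bfH_k=(\bfW_k^\top\bfA)^\dagger\bfW_k^\top$ and $\bfB_k=\bfI_n$ in
\eqref{eq:iteration}. Suppose that $\bfC=\Ex(\bfH_k^\top\bfH_k)$ is finite,
$\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$. Write $\bfP=\Ex\,\bfH_k$.
Then:
\begin{enumerate}
\item[(i)] $\bfC$ and $\bfA^\top\bfC\bfA$ are symmetric positive
semi-definite,\footnote{The statement in \cite{CCST} prints
$\bfA\bfC\bfA^\top$. The dimensions, and the proof given there, show that
$\bfA^\top\bfC\bfA$ is meant.} and $\bfP\bfA$ is SPD. In particular,
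$\widetilde\bfx=(\bfP\bfA)^{-1}\bfP\bfb$ is well defined.
\item[(ii)] $\|\bfx_k-\widetilde\bfx\|^2$ and $\|\bfs_k\|^2$ have finite mean
for every $k$.
\item[(iii)] $\bfx_k\arras\widetilde\bfx$.
\end{enumerate}
\end{theorem}

One cannot prove Lemma~\ref{lem:envelope} by showing that $\Ex V_k\to0$,
because $a_k$ may be correlated with $V_{k-1}$. For instance, let $V_0=1$ and
let a fair coin decide whether $V_k$ is $2V_{k-1}$ or $0$, as in
\cite[Remark~2.10]{NPP}. If $a_k$ is the indicator of $\{V_{k-1}=0\}$, then the
hypotheses hold, yet $\Ex V_k=1$ for all $k$. The envelope handles this
dependence because it shrinks only as fast as the $a_k$ on the given sample
path allow.

The proof gives more than convergence: it shows that $V_k=O(u_k)$ a.s., with
the tail bound \eqref{eq:tail}. For particular step sizes this yields rates of
a familiar kind \cite{LY,KV}.

\paragraph{Example.}
Let $\alpha_k=1/k$, and suppose that $\lambda_{\min}(\bfB_k)$ is bounded below
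by a positive constant. By \eqref{eq:coefficients} below, $c_k=O(k^{-2})$ and
$a_k\ge\theta/k$ for some $\theta\in(0,1)$. We may therefore choose
$\rho_k=(k+1)^{-\theta}$. Since $1-\theta/k\le(1+1/k)^{-\theta}$, induction in
\eqref{eq:envelope} gives $u_k=(k+1)^{-\theta}$. For either method, the squared
distance from $\bfx_k$ to its limit is thus $O(k^{-\theta})$ a.s.

\section{Conclusions}\label{sec:conclusions}

Both consistency theorems of \cite{CCST} follow, under their original
hypotheses, from one expansion of a square and one maximal estimate. The two
series conditions in \eqref{eq:conditions} have separate roles. Divergence of
$\sum\alpha_k\lambda_{\min}(\bfB_k)$ drives the envelope to zero, by an
argument that involves no probability. Convergence of $\sum\alpha_k^2$ keeps
the squared error below a finite random multiple of the envelope.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:envelope}}\label{sec:proofEnvelope}

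Choose constants $1\ge\rho_1\ge\rho_2\ge\dots>0$ with $\rho_k\to0$ and
$\sum c_k/\rho_k<\infty$. One choice is $\rho_k=\sqrt{t_k/t_1}$ with
$t_k=\sum_{j\ge k}c_j$, because
$c_k/\sqrt{t_k}\le2(\sqrt{t_k}-\sqrt{t_{k+1}})$. Define $u_k$ by
\eqref{eq:envelope}. It is positive and $\Fc_k$-measurable.

\emph{The envelope tends to zero.}
Since $a_k\ge0$ and $\rho_k\le u_{k-1}$, the sequence $u_k$ is non-increasing.
Suppose that on some sample path its limit $u$ is positive. Then $\rho_k<u$ for
all large $k$, and for these $k$
\[
  u_{k-1}-u_k=a_ku_{k-1}\ge a_ku.
\]
This forces $\sum a_k<\infty$. Hence $u_k\arras0$.

\emph{The quotient is bounded.}
Put $X_k=1+V_k/u_k$. Divide \eqref{eq:drift} by $u_k$, and use
$u_k\ge(1-a_k)u_{k-1}$ in the first term and $u_k\ge\rho_k$ in the second.
Since $u_{k-1}\le1$, we get
\begin{equation}\label{eq:quotient}
  \Ex(X_k\mid\Fc_k)
  \le1+\frac{V_{k-1}}{u_{k-1}}+\frac{c_k}{\rho_k}\,(1+V_{k-1})
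  \le\Bigl(1+\frac{c_k}{\rho_k}\Bigr)X_{k-1}.
\end{equation}
Fix $L>0$, let $\tau=\inf\{k\ge0:X_k>L\}$, and set $Y_k=X_{\min(k,\tau)}$. The
event $\{\tau\ge k\}$ is determined by $X_0,\dots,X_{k-1}$, so it lies in
$\Fc_k$. On this event $(Y_{k-1},Y_k)=(X_{k-1},X_k)$, and off it
$Y_k=Y_{k-1}$. Thus \eqref{eq:quotient} also holds with $Y$ in place of $X$,
and taking expectations gives
\[
  \Ex Y_k\le D:=(1+V_0)\prod_{j=1}^\infty\Bigl(1+\frac{c_j}{\rho_j}\Bigr)<\infty.
\]
By Markov's inequality, $\Prob(\tau\le k)=\Prob(Y_k>L)\le D/L$ for every $k$.
Therefore
\begin{equation}\label{eq:tail}
  \Prob\Bigl(\,\sup_kX_k>L\Bigr)\le D/L.
\end{equation}
As $L$ is arbitrary, $\sup_jX_j<\infty$ a.s., and so
$V_k\le u_k\sup_jX_j\arras0$. \qed

\subsection{The one-step estimate}\label{sec:onestep}

\begin{lemma}\label{lem:linear}
In \eqref{eq:iteration}, assume \eqref{eq:conditions} and
$\Ex\|\bfH_1\|^2<\infty$. Let $\bfP=\Ex\,\bfH_1$, and assume that
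$\bfG=\bfP\bfA$ is SPD. Then every $\bfx_k$ and $\bfs_k$ is square integrable,
and $\bfx_k\arras\bfx_*:=\bfG^{-1}\bfP\bfb$.
\end{lemma}

\begin{proof}
Let $\mu=\lambda_{\min}(\bfG)$, $\bfy_k=\bfx_k-\bfx_*$, and
$V_k=\bfy_k^\top\bfG\bfy_k\ge\mu\|\bfy_k\|^2$. Since $\bfH_k$ is independent of
$\Fc_k$, while $\bfB_k$ and $\bfx_{k-1}$ are $\Fc_k$-measurable,
\[
  \Ex(\|\bfs_k\|^2\mid\Fc_k)
  \le B^2\,\Ex(\|\bfH_1\|^2)\,\|\bfA\bfy_{k-1}+(\bfA\bfx_*-\bfb)\|^2
  \le K(1+V_{k-1})
\]
for a constant $K>0$ that does not depend on $k$. By induction, every $\bfs_k$
and $\bfx_k$ is square integrable. The same independence gives
\[
  \Ex(\bfs_k\mid\Fc_k)=-\bfB_k\bfP(\bfA\bfx_{k-1}-\bfb)=-\bfB_k\bfG\bfy_{k-1}.
\]
Now
$V_k=V_{k-1}+2\alpha_k\bfy_{k-1}^\top\bfG\bfs_k+\alpha_k^2\bfs_k^\top\bfG\bfs_k$,
and
\[
  \bfy_{k-1}^\top\bfG\bfB_k\bfG\bfy_{k-1}
  \ge\lambda_{\min}(\bfB_k)\,\|\bfG\bfy_{k-1}\|^2
  \ge\mu\,\lambda_{\min}(\bfB_k)\,V_{k-1}.
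\]
Hence \eqref{eq:drift} holds with
\begin{equation}\label{eq:coefficients}
  a_k=2\mu\,\alpha_k\lambda_{\min}(\bfB_k),\qquad c_k=K\|\bfG\|\,\alpha_k^2.
\end{equation}
By \eqref{eq:conditions}, Lemma~\ref{lem:envelope} applies, so
$\|\bfy_k\|^2\le V_k/\mu\arras0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:SQN}}\label{sec:proofSQN}

\emph{(i)} Write $\bfM=\bfW_k\bfW_k^\top$. Since $\bfM$ is symmetric and
$\Ex\|\bfM\|^2<\infty$, the matrix $\bfC=\Ex(\bfM^2)$ exists and is symmetric.
For $\bfv\in\R^m$,
\[
  \bfv^\top\bfC\bfv=\Ex\|\bfM\bfv\|^2\ge\|\Ex\,\bfM\bfv\|^2=\beta^2\|\bfv\|^2.
\]

\emph{(ii), (iii)} The matrix $\bfH_k=\bfA^\top\bfM$ is square integrable with
mean $\bfP=\beta\bfA^\top$. Thus $\bfG=\beta\bfA^\top\bfA$ is SPD and
$\bfx_*=\widehat\bfx$. Lemma~\ref{lem:linear} gives both claims. \qed

\subsection{Proof of Theorem \ref{thm:SN}}\label{sec:proofSN}

\emph{(i)} We have $\Ex\|\bfH_k\|^2\le\operatorname{tr}\bfC<\infty$, so $\bfP$
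exists. The matrices $\bfC$ and $\bfA^\top\bfC\bfA$ are means of Gram matrices,
hence symmetric positive semi-definite. Next,
$\bfH_k\bfA=(\bfW_k^\top\bfA)^\dagger(\bfW_k^\top\bfA)$ is an orthogonal
projector with the same null space as $\bfW_k^\top\bfA$. Its mean $\bfP\bfA$ is
therefore symmetric, and $\bfv^\top\bfP\bfA\bfv=\Ex\|\bfH_k\bfA\bfv\|^2\ge0$
for $\bfv\in\R^n$. If this vanishes, then $\bfW_k^\top\bfA\bfv=\zero$ a.s. In
that case $\beta\bfA\bfv=\Ex(\bfW_k\bfW_k^\top\bfA\bfv)=\zero$, and so
$\bfv=\zero$.

\emph{(ii), (iii)} Conditions \eqref{eq:conditions} hold with $B=1$. By (i),
Lemma~\ref{lem:linear} applies with $\bfx_*=\widetilde\bfx$ and gives both
claims. \qed

\begin{thebibliography}{99}

\bibitem{BR}
S.~Bonnerjee and A.~Ramdas.
A general recipe for data-adaptive anytime-valid envelopes for iterative
algorithms. arXiv:2610.23570, 2026.

\bibitem{ChM}
Z.~Chen and S.~T. Maguluri.
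Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov
framework. arXiv:2605.31309, 2026.

\bibitem{CCST}
J.~Chung, M.~Chung, J.~T. Slagel, and L.~Tenorio.
Stochastic Newton and quasi-Newton methods for large linear least-squares
problems. arXiv:1702.07367, 2017.

\bibitem{CM}
P.~L. Combettes and J.~I. Madariaga.
Almost supermartingale extensions of Olivier's theorem.
arXiv:2607.02489, 2026.

\bibitem{KV}
R.~L. Karandikar and M.~Vidyasagar.
Convergence rates for stochastic approximation: Biased noise with unbounded
variance, and applications. arXiv:2312.02828, 2023.

\bibitem{LP}
R.~Leluc and F.~Portier.
Asymptotic optimality of conditioned stochastic gradient descent.
arXiv:2006.02745, version of July 2021, Theorem~3. Later retitled
\emph{Asymptotic analysis of conditioned stochastic gradient descent}.

\bibitem{LY}
J.~Liu and Y.~Yuan.
On almost sure convergence rates of stochastic gradient methods.
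In \emph{Conference on Learning Theory}, PMLR 178, 2022. arXiv:2202.04295.

\bibitem{NPP}
M.~Neri, N.~Pischke, and T.~Powell.
An abstract effective convergence theorem for stochastic processes, with
applications to stochastic approximation.
arXiv:2504.12922, version of May 2026.

\bibitem{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}, pages 233--257.
Academic Press, 1971.

\bibitem{Rudin}
W.~Rudin.
\emph{Principles of Mathematical Analysis}. McGraw-Hill, third edition, 1976.

\bibitem{STVS}
P.~Sunehag, J.~Trumpf, S.~V.~N. Vishwanathan, and N.~N. Schraudolph.
Variable metric stochastic approximation theory.
In \emph{Artificial Intelligence and Statistics}, 2009. arXiv:0908.3529.

\bibitem{Ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

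\end{thebibliography}
\end{document}
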